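\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem*{main}{Main Lemma}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assum}{Assumption}
\DeclareMathOperator*{\osc}{osc}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\title{\bf Index estimation in a censored single-index model\\ whose noise vanishes at one point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a single-index model for the conditional density of a censored response, in which the scale of the noise vanishes like $|u-u_0|^{\gamma}$ at one unknown value $u_0$ of the index. The simulation model of Bouaziz and Lopez (2010) is of this type, with $\gamma=1/2$. We determine the exact minimax rate for the index parameter. It is $n^{-1}$ when $\gamma\le1$, with no smoothness of the link away from $u_0$. For a monotone link of non-integer smoothness $\beta>1$, it is $n^{-\gamma}$ when $1<\gamma\le\beta$, and $\{n^{\beta+1}(\log n)^{\lfloor\beta\rfloor-1}\}^{-\gamma/(\gamma+1)}$ when $\gamma>\beta$. A single estimator, which needs only a lower bound on $\gamma$, attains the three rates. It fits the index to a bounded number of uncensored observations selected from the data. It uses no Kaplan-Meier weights, and the censoring may depend on both the response and the covariates.
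\end{abstract}

\section{Introduction}

The single-index model assumes that the law of a response $Y$ given covariates $X$ depends only on $U=\theta_0'X$. Delecroix {\it et al.} (2003) estimated $\theta_0$ by a kernel pseudo-likelihood. Bouaziz and Lopez (2010) extended the method to censored responses, using Kaplan-Meier weights and a data-driven truncation, and proved asymptotic normality at rate $n^{-1/2}$. They illustrated it on the model
\begin{equation}\label{simu}
Y=U+|U|^{1/2}\varepsilon,\qquad \varepsilon\sim\mathcal N(0,1).
\end{equation}
This model lies outside their theory. Its Fisher information with respect to the value $u$ of the index is $|u|^{-1}+u^{-2}/2$, which is not integrable at zero. The same happens under multiplicative noise, and whenever the standard deviation is a power of the absolute value of a mean that changes sign. We therefore ask how well $\theta_0$ can be estimated when the noise vanishes at one value of the index, if this value, the link, the law of the errors and the censoring mechanism are all unknown.

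The usual benchmark for the index is $n^{-1/2}$. See Zhao {\it et al.} (2017) for efficient estimation under censoring, and Ahn {\it et al.} (2018) and Lanteri {\it et al.} (2020) for invertible or monotone links. Na and Kolar (2018) treat an index in the variance. Faster rates are classical in parametric models with singular densities (Ibragimov and Has'minskii, 1981; Chernozhukov and Hong, 2004). The closest work that we know is that of Baby {\it et al.} (2023), which follows Chaudhuri {\it et al.} (2017). In the parametric model $Y=w'X+(\theta'X)\varepsilon$, with Gaussian covariates and errors, they exploit the observations near the hyperplane $\theta'x=0$. They obtain rates that are optimal up to logarithms, including fast rates for multiplicative noise. In our notation, this last case has $\gamma=1$, a known link and no censoring.

We study the model $Y=g(U)+|U-u_0|^\gamma\varepsilon$, where the law of $\varepsilon$ may vary with $U$. With $\beta$ the smoothness of $g$, we show that the minimax root mean squared error has the exact order
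\begin{equation}\label{rates}
\rho_n\asymp
\begin{cases}
n^{-1}, & 0<\gamma\le1,\\
n^{-\gamma}, & 1<\gamma\le\beta,\\
\big\{n^{\beta+1}(\log n)^{\lfloor\beta\rfloor-1}\big\}^{-\gamma/(\gamma+1)}, & \gamma>\beta.
\end{cases}
\end{equation}
Thus any positive $\gamma$, however small, improves the rate from $n^{-1/2}$ to $n^{-1}$. In the first two regimes, the rate is that of the Gaussian model in which only $\theta_0$ is unknown. In the third, the unknown link has a cost. The rate is nevertheless faster than $n^{-\beta}$, the error of interpolating $g$ between typical neighbouring observations. It is governed by rare clusters of almost equal responses, and the logarithm counts their possible shapes.

Our procedure borrows several ideas. Looking for the smallest region that contains a given number of points goes back to Venter (1967) and Rousseeuw (1984). Comparing the covariates of observations with close responses is the principle of inverse and contour regression (Li, 1991; Hsing and Carroll, 1992; Li {\it et al.}, 2005). Removing an unknown function by differencing is used by Yatchew (1997). We also follow Bouaziz and Lopez (2010) in letting the data decide which observations to discard, although here almost all of them are discarded.

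Section \ref{secmodel} describes the model and the estimator. Section \ref{secres} states the upper and lower bounds, and Section \ref{secsim} returns to model (\ref{simu}). The Main Lemma, which excludes accidental good fits, is proved in Section \ref{secmain}. The remaining proofs are in Section \ref{secapp}.

\section{Regression model and estimation procedure}\label{secmodel}

\subsection{Notation and setting}

We observe $n\ge2$ i.i.d. copies $(Z_i,\delta_i,X_i)$ of
\[
Z=Y\wedge C,\qquad \delta=\mathds 1_{Y\le C},\qquad X=(X^{(1)},W)\in\R\times\R^{d-1},
\]
where $d\geq 2$ and the censoring variable $C$ may be infinite. The statistician fixes a closed ball $\X\subset\R^d$ centred at the origin and a truncation interval $A=[\tau_1,\tau]$. The parameter set $\Theta$ consists of the vectors $(1,\vartheta)$ with $\vartheta$ in a closed ball centred at the origin. Observation $i$ is \emph{retained} if $\delta_i=1$, $Z_i\in A$ and $X_i\in\X$. No other observation is used.

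For some $\theta_0\in\Theta$, the conditional density of $Y$ given $X$ is $f(\cdot|U)$, where $U=\theta_0'X$. For $u\in\theta_0'\X$, $u\ne u_0$, it has the form
\begin{equation}\label{model}
f(y|u)=\frac1{|u-u_0|^\gamma}\,q_u\left(\frac{y-g(u)}{|u-u_0|^\gamma}\right).
\end{equation}
The point $u_0$, the exponent $\gamma>0$, the link $g$ and the error densities $q_u$ are unknown. We put $y_0=g(u_0)$, $V=U-u_0$ and $\bar\gamma=\max(\gamma,1)$.

The procedure uses a non-integer smoothness $\beta>1$, written $\beta=p+\alpha$ with $p=\lfloor\beta\rfloor$. It also uses a lower bound $\gamma_0\in(0,1]$ on $\gamma$, through a fixed integer
\begin{equation}\label{defk}
k\ge1+2(d+3)/\gamma_0 .
\end{equation}
The symbol $\osc$ denotes a maximum minus a minimum. Minimizers are chosen measurably. A minimum over an empty set is $+\infty$, and the corresponding estimator is then an arbitrary point of $\Theta$.

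\subsection{An estimator based on thin slabs}

Observations near the hyperplane $\{\theta_0'x=u_0\}$ have almost equal responses. For a set $I$ of $k$ retained observations, let
\[
S_1(I,\theta)=\Big(\frac1n+\osc_{i\in I}\theta'X_i\Big)\,\osc_{i\in I}Z_i .
\]
Let $\hat S_1$ be the minimum over $I$ and $\theta\in\Theta$, and let $\hat\theta_1$ be a minimizing value of $\theta$.

\subsection{An estimator based on divided differences}

When $\gamma>1$, the noise near $u_0$ is smaller than the variation of the link, which must then be eliminated. A \emph{cluster} is a tuple $I=(i_0,\dots,i_{p+1})$ of retained observations with distinct responses, whose distances $s_l=|Z_{i_l}-Z_{i_0}|$ satisfy $s_1\le\dots\le s_{p+1}\le1/n$. Define
\[
\omega(I)=s_1\cdots s_p\,s_{p+1}^{\alpha},\qquad
D_I=\sum_{l=0}^{p+1}\kappa_lX_{i_l},
\]
where the weights $\kappa_l$ are proportional to $\prod_{j\ne l}(Z_{i_l}-Z_{i_j})^{-1}$ and normalized by $\max_l|\kappa_l|=1$. Without noise, $\theta_0'D_I$ would be a normalized divided difference of $g^{-1}$, of size $O(\omega(I))$.

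Let $\Psi$ be the distribution function of a product of $p$ independent uniform variables on $[0,1]$:
\[
\Psi(x)=x\sum_{j=0}^{p-1}\frac{\log^j(1/x)}{j!}\quad(0<x\le1),\qquad \Psi(x)=1\quad(x\ge1).
\]
For a family $\mathcal I=(I_1,\dots,I_k)$ of disjoint clusters, let $\ell$ be the oscillation of all its responses, and let
\[
R=\max_{j\le k}\max\{\omega(I_j),|\theta'D_{I_j}|\},\qquad
S_2(\mathcal I,\theta)=R\,\big\{1+n\ell\,\Psi(n^\beta R)\big\}^2 .
\]
The quantity $n\ell\,\Psi(n^\beta R)$ is the order of the number of clusters with $\omega\le R$ in an interval of length $\ell$. The second factor thus penalizes a family picked from a large pool. Let $\hat S_2$ be the minimum over $\mathcal I$ and $\theta\in\Theta$, and let $\hat\theta_2$ be a minimizing value of $\theta$.

\subsection{Adaptive choice between the two estimators}

The value $\hat S_2$ indicates the accuracy of $\hat\theta_2$. Our final estimator is
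\[
\hat\theta=\hat\theta_2\quad\text{if }\ \hat S_2\le n^{-1}\exp(-\sqrt{\log n}),\qquad \hat\theta=\hat\theta_1\quad\text{otherwise.}
\]

\section{Asymptotic results}\label{secres}

\subsection{Rate of convergence}

The assumptions involve a constant $L\ge1$, which need not be known.

\medskip\noindent\textbf{Assumptions on the regression model.}

\begin{assum}\label{design}
On $\X$, the vector $X$ has a density bounded by $L$. The measure $\P(U\in du,X\in\X)$ has density at least $1/L$ on $[u_0-1/L,u_0+1/L]$.
\end{assum}

\begin{assum}\label{errors}
For all $u\in\theta_0'\X\setminus\{u_0\}$ and all $z$, $\ L^{-1}\mathds 1_{|z|\le1/L}\le q_u(z)\le L/(1+z^2)$.
\end{assum}

\begin{assum}\label{link}
If $\gamma\le1$, then $|g(u)-y_0|\le L|u-u_0|^\gamma$ on $\theta_0'\X$. If $\gamma>1$, then $g$ is $p$ times differentiable on $\R$, with $|g'|\ge1/L$, $|g^{(j)}|\le L$ for $1\le j\le p$, and $|g^{(p)}(u)-g^{(p)}(\tilde u)|\le L|u-\tilde u|^\alpha$.
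\end{assum}

The errors need not have a mean, and $q_u(z)$ need not be continuous in either variable.

\medskip\noindent\textbf{Assumption on the censoring.}

\begin{assum}\label{cens}
The interval $[y_0-1/L,y_0+1/L]$ is contained in $A$, and $\P(Y\le C|X,Y)\ge1/L$ whenever $Y$ belongs to this interval and $X\in\X$.
\end{assum}

No independence is required. In particular, we do not use the identifiability conditions of Stute (1993), on which Kaplan-Meier weighting rests.

Let $\mathcal P(\beta,\gamma,L)$ be the set of laws satisfying (\ref{model}) and Assumptions \ref{design} to \ref{cens}. The letters $c$ and $K$ denote positive constants depending only on $\beta,\gamma,L,k,d,\X,A$ and $\Theta$. They may change from line to line. Define $\rho_n\in(0,1]$ by
\[
N(\rho_n)=1,\qquad\text{where}\quad N(\rho)=n\rho^{1/\bar\gamma}\,\Psi(n^\beta\rho).
\]
For $\gamma>1$, $N(\rho)$ is the order of the number of clusters in which the noise and the interpolation error are both at most $\rho$. Since $\Psi$ is nondecreasing and concave on $[0,\infty)$, with $\Psi(0)=0$, we have for $x\ge1$
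\begin{equation}\label{scale}
\Psi(s)\le\Psi(xs)\le x\Psi(s),\qquad x^{1/\bar\gamma}N(\rho)\le N(x\rho)\le x^{1+1/\bar\gamma}N(\rho).
\end{equation}
If $\gamma\le\beta$, then $\rho_n=n^{-\bar\gamma}$. If $\gamma>\beta$ and $\rho$ is the last expression in (\ref{rates}), then $\Psi(n^\beta\rho)\asymp n^\beta\rho(\log n)^{p-1}$ and $N(\rho)\asymp1$. So (\ref{rates}) holds in every case.

\begin{theorem}\label{upper}
Let $\gamma\ge\gamma_0$. For every law in $\mathcal P(\beta,\gamma,L)$ and all $t\ge1$,
\[
\P\big(\|\hat\theta-\theta_0\|\ge t\rho_n\big)\le Kt^{-5/2}.
\]
Consequently, $E\|\hat\theta-\theta_0\|^2\le K\rho_n^2$.
\end{theorem}

The proof has two ingredients. The first, proved in Section \ref{secexist}, is that the criteria take small values at $\theta_0$.

\begin{lemma}\label{exist}
Suppose that Assumptions \ref{design} to \ref{cens} hold and that $1\le x\le c/\rho_n$.
\begin{enumerate}
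\item[(i)] If $\gamma\le1$, then $\P(\hat S_1>Kx^2n^{-1-\gamma})\le K\exp(-cx)$.
\item[(ii)] If $\gamma>1$, then $\P(\hat S_2>Kx^5\rho_n)\le K\exp(-cx^{1/\gamma})+\exp(-cn)$.
\end{enumerate}
\end{lemma}

The second is that they do not take such values far from $\theta_0$, although the search runs over polynomially many subsamples. Consider the events
\begin{align*}
\mathcal E_1(\lambda,t)&=\{\exists\, I,\theta:\ S_1(I,\theta)\le\lambda n^{-1-\gamma},\ \|\theta-\theta_0\|\ge t/n\},\\
\mathcal E_2(\lambda,t)&=\{\exists\,\mathcal I,\theta:\ S_2(\mathcal I,\theta)\le\lambda\rho_n,\ \|\theta-\theta_0\|\ge t\rho_n\}.
\end{align*}

\begin{main}
Suppose that Assumptions \ref{design} to \ref{cens} hold, that $\gamma\ge\gamma_0$ and that $t\ge1$.
\begin{enumerate}
\item[(i)] If $\gamma\le1$ and $\lambda\ge1$, then $\P(\mathcal E_1(\lambda,t))\le K\lambda^kt^{-3}$.
\item[(ii)] If $\gamma>1$ and $0<\lambda\le t$, then $\P(\mathcal E_2(\lambda,t))\le K\lambda^5t^{-3}$.
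\item[(iii)] If $\gamma\le1$ and $0<\lambda\le t$, then $\P(\mathcal E_2(\lambda,t))\le K(\log n)^{k(p+2)}\lambda^5t^{-3}+Kn^{-3}\log n$.
\end{enumerate}
\end{main}

\begin{proof}[Proof of Theorem \ref{upper}]
As $\Theta$ is bounded and $\rho_n\ge n^{-\bar\gamma}$, only $t\le K/\rho_n\le Kn^{\bar\gamma}$ matters. By enlarging the final constant, we may suppose that $t$, and therefore $n$, is large.

Let $\gamma>1$. Apply Lemma \ref{exist}(ii) with $x=t^{1/50}$, and part (ii) of the Main Lemma with $\lambda=Kx^5\le t$. This gives
\[
\P(\|\hat\theta_2-\theta_0\|\ge t\rho_n)\le K\exp(-ct^{1/(50\gamma)})+\exp(-cn)+Kt^{-5/2}\le Kt^{-5/2}.
\]
By (\ref{rates}), $\rho_n\le n^{-1-a}$ for some $a>0$. Lemma \ref{exist}(ii) with $x=n^{a/10}$ shows that $\P(\hat\theta\ne\hat\theta_2)$ decreases faster than any power of $n$. It is therefore at most $Kt^{-5/2}$.

Let $\gamma\le1$. Lemma \ref{exist}(i) with $x=t^{1/(4k)}$, and part (i) of the Main Lemma with $\lambda=Kx^2$, give $\P(\|\hat\theta_1-\theta_0\|\ge t/n)\le Kt^{-5/2}$. If $\hat\theta_2$ is selected and its error is at least $t/n$, then $\mathcal E_2(\exp(-\sqrt{\log n}),t)$ occurs. By part (iii), this has probability at most $Kt^{-3}+Kn^{-3}\log n\le Kt^{-5/2}$.
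\end{proof}

\subsection{Optimality}

\begin{theorem}\label{lower}
Let $\gamma>0$ and let $L$ be large enough. There is $c>0$ such that, for all $n$,
\[
\inf_{\tilde\theta}\ \sup_{\mathcal P(\beta,\gamma,L)}\P\big(\|\tilde\theta-\theta_0\|\ge c\rho_n\big)\ge\frac14,
\]
where the infimum is over all estimators. This remains true if the supremum is restricted to laws without censoring.
\end{theorem}

The proof is in Section \ref{seclower}. Together, the two theorems show that the minimax mean squared error is of order $\rho_n^2$, including the power of the logarithm.

\section{Application to the simulation model}\label{secsim}

The first two rates in (\ref{rates}) cannot be improved even when everything except $\theta_0$ is known.

\begin{proposition}\label{gauss}
Let $Y=U+|U|^\gamma\varepsilon$, where $X$, $C$ and $\varepsilon\sim\mathcal N(0,1)$ are independent, with fixed laws. Suppose that $X^{(1)}$ has a bounded conditional density given $W$, and that $E\|W\|^2<\infty$. There is $c>0$, depending on these laws and on $\gamma$, with the following properties.
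\begin{enumerate}
\item[(i)] If two values of the parameter are at distance $r\le cn^{-\bar\gamma}$, then under one of them any given estimator has error at least $r/2$ with probability at least $1/4$.
\item[(ii)] If $C\le\tau_C<0$ almost surely, the same holds for all $r\le cn^{-1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $H^2$ be the squared $L^2$ distance between root densities. Recall that $H^2$ is subadditive over independent coordinates and does not increase under measurable maps. Also, $H$ bounds the total variation distance, so that the two error probabilities of any test sum to at least $1-H$ (Tsybakov, 2009, Chapter 2). It is thus enough to obtain $H^2\le1/(4n)$ for one observation.

The score of $\mathcal N(u,|u|^{2\gamma})$ is $\dot l=|u|^{-\gamma}\varepsilon+\gamma(\varepsilon^2-1)/u$, and $E\dot l^2=|u|^{-2\gamma}+2\gamma^2u^{-2}$. If $|s|\le1$ and $|u|\ge2|s|^{1/\bar\gamma}$, the laws at $u$ and $u+s$ therefore satisfy $H^2\le Ks^2(1+|u|^{-2\bar\gamma})$. Otherwise we use $H^2\le2$. Integrating in $u$ against a bounded probability density gives at most $K|s|^{1/\bar\gamma}$, for every $s$. If the two parameters differ by $(0,v)$, we apply this given $W$, with $s=v'W$. Then $H^2\le Kr^{1/\bar\gamma}$, which proves (i).

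In case (ii), the observation is almost surely a function of $(X,C,Y\wedge\tau_C)$. For $0<|u|\le|\tau_C|/2$, the atom of $Y\wedge\tau_C$ has mass at least $1/2$. By the Cauchy-Schwarz inequality, the information in $Y\wedge\tau_C$ is then at most $3E[\dot l^2\mathds 1_{Y\le\tau_C}]$. This is bounded, because $Y\le\tau_C$ forces $|\varepsilon|\ge|\tau_C||u|^{-\gamma}/2$. For $|u|>|\tau_C|/2$, even $E\dot l^2$ is bounded. The law of $Y\wedge\tau_C$ is also $H$-continuous at $u=0$, so it is $H$-Lipschitz in $u$. Hence $H^2\le Kr^2$.
\end{proof}

Bouaziz and Lopez (2010) simulate (\ref{simu}) with four independent covariates, each a mixture of normal laws, and with exponential censoring. Assumptions \ref{design} to \ref{cens} hold there with $\gamma=1/2$ and $u_0=y_0=0$, for any $A$ having $0$ in its interior. The optimal mean squared error in their experiment is therefore of order $n^{-2}$, and $\hat\theta$ attains it. Part (ii) shows that the gain is lost if follow-up ends before $y_0$.

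\section{Proof of the Main Lemma}\label{secmain}

Write $\theta-\theta_0=(0,v)$. The map $X\mapsto(U,W)$ has unit Jacobian. On the event that an observation is retained, $(U,W,Z)$ thus has a density bounded by
\begin{equation}\label{dom}
L\,f(y|u)\,\mathds 1_{u\in\theta_0'\X}\,\mathds 1_{\|w\|\le K}\,\mathds 1_{y\in A},
\end{equation}
whatever the censoring mechanism.

\medskip\noindent\textbf{Step 1: proof of (i).} Let $(I,\theta)$ realize $\mathcal E_1(\lambda,t)$, and let $a$ be the value of $\theta'X_i-u_0=V_i+v'W_i$ at some $i\in I$. Choose $b\le r$ in $\{2^j/n:j\ge0\}$ such that
\[
b\le n^{-1}+\osc_{i\in I}\theta'X_i<2b,\qquad r\le b+|a|+\|v\|<2r .
\]
Then $nr\ge t/2$, and the responses in $I$ have oscillation at most $\ell_b=\lambda n^{-1-\gamma}/b$. For given $b$ and $r$, the set of pairs $(a,v)$ satisfying the second condition contains a $b$-net of at most $K(r/b)^d$ points. After replacing $(a,v)$ by a point of this net, all the observations in $I$ lie in the deterministic slab
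\[
\Sigma=\{X\in\X:\ |V+v'W-a|\le Kb\},\qquad\text{with }\ \P(X\in\Sigma)\le Kb .
\]

For $0<s<1$ and a bounded set $\Omega\subset\R^d$,
\[
\int_\Omega|a+\zeta'x|^{-s}dx\le K_{s,\Omega}\,(|a|+\|\zeta\|)^{-s}.
\]
Indeed, if $|a|\ge2\|\zeta\|\sup_\Omega\|x\|$, the integrand is at most $(|a|/2)^{-s}$. Otherwise, we integrate first in the direction of $\zeta$. On $\Sigma$ we can write $V=a+bz-v'W$ with $(z,W)$ bounded, so $E[|V|^{-s}\mathds 1_{X\in\Sigma}]\le Kbr^{-s}$.

Take $\eta=1-\gamma/4$, so that $\gamma\eta\le3/4$ and $1-\eta-\gamma\eta\le-\gamma/2$. We have $f(y|u)\le L|u-u_0|^{-\gamma}$ and $\min(1,x)\le x^\eta$. For every interval $J$ of length $2\ell_b$, it follows that
\[
n\P(X\in\Sigma,Y\in J)\le Knb\,\ell_b^\eta\, r^{-\gamma\eta}
=K\lambda^\eta(nb)^{1-\eta}(nr)^{-\gamma\eta}\le K\lambda(nr)^{-\gamma/2}.
\]
Choose one observation in $\Sigma$, and centre $J$ at its response. The expected number of $k$-tuples in $\Sigma$ whose responses have oscillation at most $\ell_b$ is then at most $Knb\{\lambda(nr)^{-\gamma/2}\}^{k-1}$. By (\ref{defk}), $\gamma(k-1)/2\ge d+3$. Summing over the nets and the dyadic values of $b$ and $r$,
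\[
\P(\mathcal E_1(\lambda,t))\le K\lambda^k\sum_{r:\,nr\ge t/2}(nr)^{-3}\sum_b(nb)^{1-d}\le K\lambda^kt^{-3}.
\]

\medskip\noindent\textbf{Step 2: discretization for (ii).} Let $(\mathcal I,\theta)$ realize $\mathcal E_2(\lambda,t)$, with associated values $R>0$ and $\ell$. Choose $B\in\{1,2,4,\dots\}$ with $B\le1+n\ell\,\Psi(n^\beta R)<2B$. Then $R\le\lambda\rho_nB^{-2}$, and we can choose
\[
\rho\in\{2^{-j}\lambda\rho_nB^{-2}:j\ge0\},\qquad r\in\{2^jt\rho_n:j\ge0\}
\]
such that $\rho/2<R\le\rho$ and $r\le\|v\|<2r$. Note that $r\ge\max(\rho,\rho_n)$. By (\ref{scale}),
\[
\ell\le h:=\frac{4B}{n\Psi(n^\beta\rho)} .
\]
All the responses of $\mathcal I$ thus lie in one of the intervals $J_m=y_0+h[m,m+2]$, $m\in\mathbb Z$. The shell $\{r\le\|v\|<2r\}$ contains a $\rho$-net of at most $K(r/\rho)^{d-1}$ points, and $\|D_I\|\le K$. So, for some $m$ and some $v$ in this net, there are $k$ disjoint clusters with responses in $J_m$, each satisfying
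\begin{equation}\label{constraint}
\omega(I)\le\rho,\qquad \Big|\sum_l\kappa_lU_{i_l}+v'\sum_l\kappa_lW_{i_l}\Big|\le K\rho .
\end{equation}

\medskip\noindent\textbf{Step 3: counting the clusters.} Fix $B,\rho,r,v$ and $m$. Let $\mu_m$ be the expected number of clusters with responses in $J_m$ that satisfy (\ref{constraint}), and let $\Delta_m$ be the distance from $y_0$ to $J_m$. We bound $\mu_m$ by integrating a product of $p+2$ functions (\ref{dom}).

Fix the responses first. They determine the weights, and we select $l$ with $|\kappa_l|=1$. Given all the other variables, (\ref{constraint}) confines $W_{i_l}$ to a set of volume at most $K\rho/r$. It also implies $|\sum_j\kappa_jU_{i_j}|\le Kr$, which confines $U_{i_l}$ to an interval of length $Kr$ determined by the other $U_{i_j}$. By Lemma \ref{density} in the Appendix, the integral in $U_{i_l}$ is at most $K\min(1,r\Delta_m^{-\bar\gamma})$, and the integral in each other $U_{i_j}$ is at most $K$. By Lemma \ref{clusters}(i), the admissible responses have volume at most $Khn^{-p-1}\Psi(n^\beta\rho)$. There are at most $n^{p+2}$ tuples, so
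\[
\mu_m\le KB\,\frac\rho r\,\min(1,r\Delta_m^{-\bar\gamma}).
\]
Disjoint tuples are independent. The probability of finding $k$ disjoint clusters of this kind is therefore at most $\mu_m^k$. Since $\Delta_m\ge h(|m|-2)$, $k\bar\gamma>1$ and $\rho\le r$,
\[
\sum_m\min(1,r\Delta_m^{-\bar\gamma})^k\le K(1+r^{1/\bar\gamma}/h)\le K(1+N(r))\le K(r/\rho_n)^2,
\]
where the last inequality uses (\ref{scale}). Summing over the nets, and then over $\rho$,
\begin{align*}
\P(\mathcal E_2(\lambda,t))&\le K\sum_{r,B,\rho}\Big(\frac r{\rho_n}\Big)^2B^k\Big(\frac\rho r\Big)^{k-d+1}\\
&\le K\sum_r\Big(\frac r{\rho_n}\Big)^2\Big(\frac{\lambda\rho_n}r\Big)^{k-d+1}\sum_BB^{2d-2-k}.
\end{align*}
By (\ref{defk}), $k\ge2d+7$, so the sum over $B$ converges. As $\lambda\rho_n\le r$, the exponent $k-d+1$ may be lowered to $5$. This proves (ii).

\medskip\noindent\textbf{Step 4: proof of (iii).} By Lemma \ref{density}, the probability that some retained response lies within $n^{-4}$ of $y_0$ is at most $Kn^{-3}\log n$. Outside this event, only responses with $|y-y_0|\ge n^{-4}$ need to be counted. For these, $\int_{\theta_0'\X} f(y|u)du\le K\log n$. Steps 2 and 3 then apply with $\bar\gamma=1$, the bound on $\mu_m$ being multiplied by $(\log n)^{p+2}$. \qed

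\section{Conclusion}

One point of vanishing noise changes the nature of index estimation. The optimal rate is $n^{-1}$ or faster, and a bounded number of well chosen observations suffices to reach it. Dependent censoring does not affect this rate, provided that responses near $y_0$ keep a chance of being observed. Adaptation to $\gamma$ has no cost in the rate.

Some limitations remain. The procedure uses $\beta$, and we have not determined the logarithmic factor for integer $\beta<\gamma$. In the third regime, our lower bound uses error densities that vary with the index, as model (\ref{model}) allows. We have not proved it for exactly Gaussian errors. Finally, exhaustive search computes $\hat\theta$ by solving polynomially many linear programs, but the degree is high, and we make no claim about small samples.

\section{Appendix}\label{secapp}

When $\gamma>1$, we write $\phi=g^{-1}$, so that $1/L\le|\phi'|\le L$. Each derivative of $\phi$ of order $1$ to $p$ is a polynomial in $1/g',g'',\dots,g^{(p)}$, composed with $\phi$. These derivatives are therefore bounded and $\alpha$-H\"older, with constant $K$.

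\subsection{Bounds on the density and on clusters}

\begin{lemma}\label{density}
For $y\in A$ and $u\in\theta_0'\X\setminus\{u_0\}$, we have $f(y|u)\le K|y-y_0|^{-\bar\gamma}$. Moreover, $\int_{\theta_0'\X}f(y|u)du$ is at most $K$ if $\gamma>1$, and at most $K\log(2+|y-y_0|^{-1})$ if $\gamma\le1$.
\end{lemma}

\begin{proof}
Put $x=u-u_0$, which is bounded, and $\sigma=|x|^\gamma$. By Assumption \ref{errors},
\[
f(y|u)\le\frac{L\sigma}{\sigma^2+(y-g(u))^2}\le\frac{2L}{\sigma+|y-g(u)|}.
\]
If $\gamma\le1$, then $|x|\le K\sigma$ and $|y-y_0|\le|y-g(u)|+L\sigma$. So $f(y|u)\le K/(|x|+|y-y_0|)$, and both claims follow.

If $\gamma>1$, put $z=\phi(y)-u_0$. Then $|z|\asymp|y-y_0|$ is bounded, and $|y-g(u)|\asymp|x-z|$. Where $|x-z|\le|x|/2$, we have $\sigma\asymp|z|^\gamma$. There, $f(y|u)$ is at most $K$ times a Cauchy density in $x$ of scale $|z|^\gamma$, which gives both bounds. Where $|x-z|>|x|/2$, we have $f(y|u)\le K|x|^{\gamma-2}$, which is integrable. We also have $|z|\le3|x-z|$ there, so $f(y|u)\le K/|z|\le K|z|^{-\gamma}$.
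\end{proof}

\begin{lemma}\label{clusters}
(i) The volume $F(x)$ of $\{0<s_1\le\dots\le s_{p+1}\le1:\ s_1\cdots s_ps_{p+1}^\alpha\le x\}$ satisfies $c\Psi(x)\le F(x)\le K\Psi(x)$.

(ii) If $\gamma>1$, every cluster satisfies $|\sum_l\kappa_l\phi(Z_{i_l})|\le K\omega(I)$.
\end{lemma}

\begin{proof}
Fixing $s_{p+1}=s$ gives $F(x)=\frac1{p!}\int_0^1s^p\Psi(xs^{-\beta})ds$. By (\ref{scale}), the integrand lies between $s^p\Psi(x)$ and $s^{-\alpha}\Psi(x)$. Since $\alpha<1$, this proves (i).

Let $z_0<\dots<z_{p+1}$ be the ordered responses of the cluster. The divided difference $\phi[z_0,\dots,z_{p+1}]$ equals
\[
\frac{\phi[z_1,\dots,z_{p+1}]-\phi[z_0,\dots,z_p]}{z_{p+1}-z_0}.
\]
Both terms of the numerator are values of $\phi^{(p)}/p!$ on $[z_0,z_{p+1}]$. The modulus is thus at most $K(z_{p+1}-z_0)^{\alpha-1}\le Ks_{p+1}^{\alpha-1}$. The sum in (ii) is this divided difference, divided by the largest modulus of its coefficients. The coefficient of $\phi(Z_{i_0})$ has modulus $(s_1\cdots s_{p+1})^{-1}$, and (ii) follows.
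\end{proof}

\subsection{Proof of Lemma \ref{exist}}\label{secexist}

We use the fact that a binomial variable of mean $\mu$ is less than $k$ with probability at most $\exp(k-\mu/2)$.

(i) Consider the event that $X\in\X$, $|V|\le x/n$, $|Y-g(U)|\le|V|^\gamma/L$ and $\delta=1$. On it, $|Y-y_0|\le(L+1)(x/n)^\gamma$, which is at most $1/L$ for $x\le cn$. The observation is then retained, and the event has probability at least $cx/n$ by Assumptions \ref{design}, \ref{errors} and \ref{cens}. Any $k$ such observations satisfy $S_1(I,\theta_0)\le Kx^2n^{-1-\gamma}$.

(ii) Call an observation \emph{good} if it is retained and $|U-\phi(Z)|\le|Z-y_0|^\gamma$. Let $y=y_0+s$ with $0<s\le c$, and let $|u-\phi(y)|\le c_1s^\gamma$ with $c_1=L^{-2}(2L)^{-\gamma}$. Then
\[
s/(2L)\le|u-u_0|\le2Ls,\qquad |y-g(u)|\le|u-u_0|^\gamma/L,
\]
so that $f(y|u)\ge cs^{-\gamma}$. Integrating over these $u$, and using Assumptions \ref{design} and \ref{cens}, we see that $\P(Z\in dy,\text{good})$ has density at least $c$ on $(y_0,y_0+c]$.

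Replace the sample size by an independent Poisson variable of mean $n/2$, keeping $n$ in all the definitions. Except with probability $\exp(-cn)$, this gives a subsample of the original data. Put $\rho=x\rho_n\le c$. After thinning, the good responses form a Poisson process of constant intensity $cn$ on $(y_0,y_0+\rho^{1/\gamma}]$.

We may suppose that $x^{1/\gamma}\ge3$. Since $n\rho^{1/\gamma}\ge N(\rho)\ge x^{1/\gamma}$, the interval contains at least $n\rho^{1/\gamma}/6$ disjoint cells of length $3/n$. With constant probability, a cell contains exactly $p+2$ points, which are then independent and uniform. Requiring the first to lie in the middle third, we find that they form a cluster with $\omega\le\rho$ with conditional probability at least $3^{-p-2}F(n^\beta\rho)$. The cells are independent. By Lemma \ref{clusters}(i), the number of successful cells is binomial with mean at least $cN(\rho)\ge cx^{1/\gamma}$.

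For each of these clusters, Lemma \ref{clusters}(ii) gives
\[
|\theta_0'D_I|\le\Big|\sum_l\kappa_l\phi(Z_{i_l})\Big|+\sum_l|U_{i_l}-\phi(Z_{i_l})|\le K\rho .
\]
Any $k$ of them have $R\le K\rho$ and $\ell\le\rho^{1/\gamma}$. By (\ref{scale}), $S_2(\mathcal I,\theta_0)\le K\rho\{1+N(\rho)\}^2\le Kx^5\rho_n$. \qed

\subsection{Proof of Theorem \ref{lower}}\label{seclower}

Translating the response, we may suppose that $0$ is interior to $A$. We take $y_0=0$ and $C=+\infty$. For $\gamma\le1$, the result follows from Proposition \ref{gauss}(i) with standard normal covariates. Let now $\gamma>1$. We draw the link at random, in such a way that a small change of index can be absorbed at each observation, either by the noise or by the link.

\medskip\noindent\textbf{Step 1: a random link.} Let $\chi$ be a smooth function equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. For $j\ge0$, $m\in\mathbb Z$ and $0\le l\le p$, put
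\[
\psi_{jml}(y)=2^{-j\beta}(2^jy-m)^l\chi(2^jy-m),\qquad
\phi(y)=y+c_0\sum_{j,m,l}\xi_{jml}\psi_{jml}(y).
\]
The $\xi_{jml}$ are independent, with density $\nu(z)=\cos^2(\pi z/2)\mathds 1_{|z|\le1}$. For $i\le p+1$, the $i$th derivative of the terms of level $j$ has a sum bounded by $K2^{j(i-\beta)}$. The series and its first $p$ derivatives are therefore bounded. Since $0<\alpha<1$, the increments of its $p$th derivative over a distance $s$ are at most
\[
K\sum_j2^{-j\alpha}\min(1,2^js)\le Ks^\alpha .
\]
For $c_0$ small, we have $1/2\le\phi'\le3/2$, and $u_0=\phi(0)$ is smaller in modulus than half the radius of $\X$. The link $g=\phi^{-1}$ then satisfies Assumption \ref{link} for large $L$, uniformly in $\xi$.

\medskip\noindent\textbf{Step 2: the laws.} Let $Y$ be standard Cauchy, let $W$ be standard normal, and let $\zeta$ have density $\nu$. These variables are independent of each other and of $\xi$. For $\theta_0=(1,\vartheta)$, define
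\[
\sigma(y)=\tfrac14\min(|y|,1)^\gamma,\qquad U=\phi(Y)+\sigma(Y)\zeta,\qquad X=(U-\vartheta'W,\,W).
\]
Fix $\xi$. Since $W$ is independent of $(U,Y)$, the single-index model holds. The density of $(U,Y)$ is
\[
\frac1{\pi(1+y^2)\,\sigma(y)}\ \nu\Big(\frac{u-\phi(y)}{\sigma(y)}\Big).
\]
Let $u$ belong to the bounded set $\{\theta'x:\theta\in\Theta,x\in\X\}$, and put $s=|u-u_0|^\gamma$. Where the density is positive, $|y|/4\le|u-u_0|\le2|y|$, so $\sigma(y)\asymp s$ and $|y-g(u)|\le Ks$. Conversely, if $|y-g(u)|\le cs$ with $c$ small, then $|y|\asymp|u-u_0|$ and $|u-\phi(y)|\le\sigma(y)/2$. The density thus lies between
\[
cs^{-1}\mathds 1_{|y-g(u)|\le cs}\qquad\text{and}\qquad Ks^{-1}\mathds 1_{|y-g(u)|\le Ks}.
\]
Hence the density of $U$ lies between two positive constants on this set, and Assumptions \ref{design} and \ref{errors} follow. None of these constants depends on $\xi$, $\vartheta$ or $L$. All these laws therefore belong to $\mathcal P(\beta,\gamma,L)$ for large $L$.

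Let $Q_0$ and $Q_1$ be the laws of the sample, averaged over $\xi$, for $\vartheta=0$ and $\vartheta=(\rho,0,\dots,0)$. The pairs $(Y_i,W_i)$ have the same law under both, and the remaining data are
\begin{equation}\label{linear}
X_i^{(1)}=Y_i+c_0\sum_{j,m,l}\xi_{jml}\psi_{jml}(Y_i)+\sigma(Y_i)\zeta_i-\vartheta'W_i .
\end{equation}

\medskip\noindent\textbf{Step 3: moving one observation.} Fix $i$. Let $s_l$ be the minimum of $1/n$ and the distance from $Y_i$ to its $l$th nearest neighbour among the other responses. Put
\[
\omega_i=s_1\cdots s_ps_{p+1}^\alpha,\qquad T_i=\max(\sigma(Y_i),\omega_i).
\]
We construct a translation $h_i$ of finitely many coordinates of $(\xi,\zeta_1,\dots,\zeta_n)$, depending only on the responses. It increases $X_i^{(1)}$ by one, leaves the other expressions (\ref{linear}) unchanged, and has Euclidean norm $\|h_i\|\le K/T_i$.

If $T_i=\sigma(Y_i)$, we translate $\zeta_i$ by $1/\sigma(Y_i)$. Otherwise, choose $j$ with $s_{p+1}/4<2^{-j}\le s_{p+1}/2$, and let $m$ be an integer nearest to $2^jY_i$. Let $y_1,\dots,y_r$ be the other responses at distance less than $s_{p+1}$ from $Y_i$, so that $r\le p$. The function
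\[
y\mapsto\chi(2^jy-m)\prod_{l=1}^r\frac{y-y_l}{Y_i-y_l}
\]
equals $1$ at $Y_i$. It vanishes at every other response, because its support lies within $3s_{p+1}/4$ of $Y_i$. Since $|2^jy_l-m|\le5$, it is a combination of $\psi_{jm0},\dots,\psi_{jmp}$ with coefficients bounded by
\[
\frac{K2^{j(\beta-r)}}{s_1\cdots s_r}\le\frac K{s_1\cdots s_r\,s_{p+1}^{\beta-r}}=\frac K{\omega_i}.
\]
The last equality holds because $s_l=s_{p+1}$ for $r<l\le p+1$. These coefficients, divided by $c_0$, define $h_i$.

\medskip\noindent\textbf{Step 4: the law of $T_i$.} We claim that $\P(\omega_i\le x|Y_i)\le K\Psi(n^\beta x)$. We may suppose that $n^\beta x<1$. If $\omega_i\le x$, the number $r$ of indices $l\le p+1$ with $s_l<1/n$ is then at least one. We use a union bound over the $r$ corresponding neighbours, whose density is bounded.

For $r=p+1$, the bound is $KF(n^\beta x)\le K\Psi(n^\beta x)$. For $r\le p$, we have $n^\beta\omega_i=\prod_{l\le r}(ns_l)$. The bound is then $K$ times the probability that a product of $r$ uniform variables is at most $n^\beta x$, which is again at most $K\Psi(n^\beta x)$. This proves the claim. As $\P(\sigma(Y_i)\le x)\le Kx^{1/\gamma}$, we obtain
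\begin{equation}\label{tail}
n\P(T_i\le x)\le KN(x),\qquad x>0 .
\end{equation}

\medskip\noindent\textbf{Step 5: the distance between $Q_0$ and $Q_1$.} Given the pairs $(Y_i,W_i)$, passing from $Q_0$ to $Q_1$ amounts to translating $(\xi,\zeta_1,\dots,\zeta_n)$ by $h=-\rho\sum_iW_{i,1}h_i$, where $W_{i,1}$ is the first coordinate of $W_i$. The function $\sqrt\nu$ is Lipschitz with compact support, so $H^2(\nu,\nu(\cdot-a))\le Ka^2$. The conditional squared Hellinger distance is therefore at most $\min(2,K\|h\|^2)$.

The $W_{i,1}$ are independent, centred and independent of the responses. Hence $E[\|h\|^2|Y_1,\dots,Y_n]\le K\rho^2\sum_iT_i^{-2}$. By Jensen's inequality, (\ref{tail}) and (\ref{scale}),
\begin{align*}
H^2(Q_0,Q_1)&\le Kn\,E\min(1,\rho^2T_1^{-2})=Kn\int_1^\infty2x^{-3}\,\P(T_1\le x\rho)\,dx\\
&\le KN(\rho)\int_1^\infty x^{1/\gamma-2}dx\le KN(\rho),
\end{align*}
since $\gamma>1$. Take $\rho=a\rho_n$ with $a\le1$, so that $N(\rho)\le a^{1/\gamma}$. For $a$ small, both parameters belong to $\Theta$ and $H(Q_0,Q_1)\le1/2$. Any estimator then has error at least $\rho/2$ with probability at least $1/4$ under $Q_0$ or under $Q_1$. The same is true under one of the laws of which they are mixtures. \qed

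\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Ahn, H., Ichimura, H., Powell, J.L. and Ruud, P.A. (2018). Simple estimators for invertible index models. {\it J. Bus. Econom. Statist.} {\bf 36}, 1--10.

Baby, D., Das, A., Nagaraj, D. and Netrapalli, P. (2023). Near optimal heteroscedastic regression with symbiotic learning. {\it Conference on Learning Theory}.

Bouaziz, O. and Lopez, O. (2010). Conditional density estimation in a censored single-index regression model. {\it Bernoulli} {\bf 16}, 514--542. arXiv:0807.3899.

Chaudhuri, K., Jain, P. and Natarajan, N. (2017). Active heteroscedastic regression. {\it International Conference on Machine Learning}.

Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. {\it Econometrica} {\bf 72}, 1445--1480.

Delecroix, M., H\"ardle, W. and Hristache, M. (2003). Efficient estimation in conditional single-index regression. {\it J. Multivariate Anal.} {\bf 86}, 213--226.

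Hsing, T. and Carroll, R.J. (1992). An asymptotic theory for sliced inverse regression. {\it Ann. Statist.} {\bf 20}, 1040--1061.

Ibragimov, I.A. and Has'minskii, R.Z. (1981). {\it Statistical Estimation: Asymptotic Theory}. Springer.

Lanteri, A., Maggioni, M. and Vigogna, S. (2020). Conditional regression for single-index models. arXiv:2002.10008.

Li, B., Zha, H. and Chiaromonte, F. (2005). Contour regression: a general approach to dimension reduction. {\it Ann. Statist.} {\bf 33}, 1580--1616.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. {\it J. Amer. Statist. Assoc.} {\bf 86}, 316--327.

Na, S. and Kolar, M. (2018). High-dimensional index volatility models via Stein's identity. arXiv:1811.10790.

Rousseeuw, P.J. (1984). Least median of squares regression. {\it J. Amer. Statist. Assoc.} {\bf 79}, 871--880.

Stute, W. (1993). Consistent estimation under random censorship when covariables are present. {\it J. Multivariate Anal.} {\bf 45}, 89--103.

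Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.

Venter, J.H. (1967). On estimation of the mode. {\it Ann. Math. Statist.} {\bf 38}, 1446--1455.

Yatchew, A. (1997). An elementary estimator of the partial linear model. {\it Econom. Lett.} {\bf 57}, 135--143.

Zhao, G., Ma, Y. and Lu, W. (2017). Efficient estimation for dimension reduction with censored data. arXiv:1710.05377.

\endgroup
\end{document}
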